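\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,fullpage,hyperref}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Fix}{Fix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bfseries Resolvent Moreau identities and Gabay duality\\ from one fixed point rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calcan, Collard, De~Marchi and Lindstrom extended Moreau's identity to arbitrary set-valued operators. From it they deduced a general form of Gabay's duality between the Douglas--Rachford method (DR) and the alternating direction method of multipliers (ADMM). We show that both theorems are instances of one elementary fact: the fixed points of $\ell\circ S$ are the images under $\ell$ of the fixed points of $S\circ\ell$. Taking $\ell$ to be a single multiplier update gives the Moreau identity in one line of set equalities. Taking $\ell$ to be the partial sums of a series of such updates gives Gabay duality together with its converse, without using a Moreau identity.
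\end{abstract}

\medskip
\noindent\textbf{Keywords} Moreau identity, Gabay duality, Fixed points, Douglas--Rachford, ADMM.

\section{Introduction}

We consider the inclusion problem
\begin{equation}\label{eq:dual}
\text{find }\lambda\in\H\text{ such that }0\in D_F(\lambda)+D_G(\lambda),
\end{equation}
where $D_F$ and $D_G$ are the duals (Definition~\ref{def:dual}) of two set-valued operators $F$ and $G$. Its solutions are the multipliers of the system
\begin{equation}\label{eq:primal}
0\in F(x)+A^*\lambda,\qquad 0\in G(z)+B^*\lambda,\qquad Ax+Bz+d_F+d_G=0.
\end{equation}
In the convex setting, Gabay \cite{gabay} showed that DR \cite{lm} applied to \eqref{eq:dual} is ADMM applied to \eqref{eq:primal}. Calcan, Collard, De~Marchi and Lindstrom removed every assumption on $F$ and $G$. Their main theorem \cite[Theorem~4]{ccdl} generalizes Moreau's identity \cite{moreau}, and its principal consequence \cite[Theorem~7]{ccdl} is Gabay duality for operators that may change at each iteration.

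The proof of the identity in \cite{ccdl} treats two inclusions separately, in chains of six and eight steps. The duality follows by applying the identity to each DR resolvent and eliminating auxiliary variables. Calcan, De~Marchi and Lindstrom \cite{cdl} keep the first argument and streamline the second for fixed operators. They use a lemma and a theorem, each of which invokes the Moreau theorem twice \cite[Lemma~3.5 and Theorem~3.6]{cdl}.

The shortest earlier argument we know for the identity is that of Brice\~no-Arias and Rold\'an \cite[Theorem~3.1(i)]{br}. They state the formula for maximally monotone operators and without a translation, but their chain of equivalent systems does not need monotonicity. For convex problems it is also known that the optimality conditions of ADMM can be read directly as DR steps; see, for example, \cite[Section~2.3]{xfg}.

\paragraph{Contributions}
We observe that in each of the two theorems the dual object is $\Fix(\ell\circ S)$ and the primal object is $\Fix(S\circ\ell)$. Here $S$ solves the stationarity conditions for given multipliers, and $\ell$ updates the multipliers for given primal points. A lemma with a one-sentence proof then gives the Moreau identity (Theorem~\ref{thm:moreau}) and, independently, Gabay duality (Theorem~\ref{thm:gabay}), with no added hypotheses.

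For the identity, the two inclusions of \cite{ccdl,cdl} become one line. The underlying substitution is the same as in \cite{br}, so the saving over that argument is modest. The larger saving is that the same step proves the duality. No resolvent identity is needed there, the linear relations between the two methods are the definition of $\ell$, and both directions are proved at once. We also correct three indices in the time-varying statement of \cite{ccdl}.

The lemma is not new. It is a set-valued form of the folklore \emph{rolling rule}; see \cite{mpc} for its version for least fixed points. Dualizing an inclusion by changing which variable is eliminated is the idea behind \cite{at,robinson}. Viewing a whole run of an algorithm as a feedback loop between a linear map and the problem's operators is familiar from \cite{lrp}, and is used in \cite{lu} to compare time-invariant algorithms with single-valued oracles, including DR and ADMM. Our contribution is the choice of $\ell$ and $S$ that reduces both theorems to the rolling rule.

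\paragraph{Outline}
Section~\ref{sec:background} fixes notation and proves the rolling rule. We apply it to points in section~\ref{sec:moreau} and to sequences in section~\ref{sec:gabay}. The homotopy method and the experiments of \cite{ccdl} are not treated here.

\section{Background}\label{sec:background}

The spaces $\H,\H_1,\H_x,\H_z$ are real Hilbert spaces. The adjoint of a linear map $M$ is written $M^*$, and we use only that it is linear. Set-valued maps may have empty values. Inverses and compositions are those of relations, and fixed points are understood as
\[
\Fix T:=\{x: x\in T(x)\}.
\]

\begin{definition}[Dual operator {\cite[Definition~2]{ccdl}}]\label{def:dual}
Given $H:\H_1\rightrightarrows\H_1$, a linear map $M:\H_1\to\H$ and $d\in\H$, the \emph{dual operator} of $(H,M,d)$ is
\[
D_H(\lambda):=\{-Mq-d:\ q\in H^{-1}(-M^*\lambda)\}.
\]
\end{definition}

\begin{definition}[Resolvent and reflection]
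For $T:\H\rightrightarrows\H$ we put $J_T:=(I+T)^{-1}$ and $R_T:=2J_T-I$. Thus $\lambda\in J_T(u)$ means $\lambda\in u-T(\lambda)$.
\end{definition}

\begin{lemma}[Rolling rule]\label{lem:roll}
For any sets $X$ and $Y$, any map $\ell:X\to Y$ and any $S:Y\rightrightarrows X$,
\[
\Fix(\ell\circ S)=\ell\big(\Fix(S\circ\ell)\big).
\]
\end{lemma}
\begin{proof}
Each side is the set of $\lambda$ for which some $q$ satisfies $\lambda=\ell(q)$ and $q\in S(\lambda)$.
\end{proof}

\section{The Moreau identity for set-valued mappings}\label{sec:moreau}

\begin{definition}[Generalized resolvent {\cite[Definition~5]{ccdl}}]
For $H$ and $M$ as in Definition~\ref{def:dual}, put $J^M_H:=(M^*M+H)^{-1}$.
\end{definition}

For $\gamma>0$ and $u,d\in\H$, this definition reads
\begin{equation}\label{eq:genres}
q\in J^M_{\gamma^{-1}H}\big(-M^*(\gamma^{-1}u+d)\big)
\quad\iff\quad
-M^*\big(u+\gamma(Mq+d)\big)\in H(q),
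\end{equation}
since the left side means $-M^*(\gamma^{-1}u+d)-M^*Mq\in\gamma^{-1}H(q)$.

\begin{theorem}[Generalized Moreau identity {\cite[Theorem~4]{ccdl}}]\label{thm:moreau}
For every $H:\H_1\rightrightarrows\H_1$, every linear $M:\H_1\to\H$, all $d,u\in\H$ and every $\gamma>0$,
\begin{equation}\label{GMI}\tag{GMI}
J_{\gamma D_H}(u)=u+\gamma d+\gamma M J^M_{\gamma^{-1}H}\big(-M^*(\gamma^{-1}u+d)\big),
\end{equation}
as an equality of possibly empty sets. Moreover, each $\lambda\in J_{\gamma D_H}(u)$ admits $p\in\H$ and $q\in\H_1$ with
\begin{enumerate}[label=(\roman*)]
\item $p\in D_H(\lambda)$ and $u=\gamma p+\lambda$;
\item $q\in H^{-1}(-M^*\lambda)$ and $p=-Mq-d$;
\item $q\in J^M_{\gamma^{-1}H}(-M^*(\gamma^{-1}u+d))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\ell(q):=u+\gamma(Mq+d)$ and $S(\lambda):=H^{-1}(-M^*\lambda)$, so that $\ell\circ S=u-\gamma D_H$. The definition of the resolvent, Lemma~\ref{lem:roll} and \eqref{eq:genres} give, in that order,
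\[
J_{\gamma D_H}(u)=\Fix(\ell\circ S)=\ell\big(\Fix(S\circ\ell)\big)
=\ell\Big(J^M_{\gamma^{-1}H}\big(-M^*(\gamma^{-1}u+d)\big)\Big).
\]
This is \eqref{GMI}. Any $\lambda$ in this set equals $\ell(q)$ for some $q\in\Fix(S\circ\ell)$, which gives (iii). With $p:=-Mq-d$, the relations $q\in S(\lambda)$ and $\lambda=\ell(q)$ give (ii) and (i).
\end{proof}

\begin{remark}
Linearity enters only in the last equality. For any set $X$, any map $c:X\to\H$ and any $S:\H\rightrightarrows X$, the first two equalities show that $D:=-c\circ S$ satisfies
\[
J_{\gamma D}(u)=\{u+\gamma c(q):\ q\in S(u+\gamma c(q))\}.
\]
\end{remark}

A \emph{selection} of a set-valued map picks one point from each of its nonempty values.

\begin{corollary}[{\cite[Corollary~5]{ccdl}}]
For any selection $\sigma$ of $J^M_{\gamma^{-1}H}$, the map $u\mapsto u+\gamma d+\gamma M\sigma(-M^*(\gamma^{-1}u+d))$ is a selection of $J_{\gamma D_H}$.
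\end{corollary}
\begin{proof}
By \eqref{GMI}, the map is defined exactly where $J_{\gamma D_H}(u)$ is nonempty, and its value lies in that set.
\end{proof}

\section{Gabay duality for DR and ADMM}\label{sec:gabay}

Fix $\rho>0$ and linear maps $A:\H_x\to\H$ and $B:\H_z\to\H$. For each $k\ge0$, take arbitrary operators $F^k:\H_x\rightrightarrows\H_x$ and $G^k:\H_z\rightrightarrows\H_z$ and vectors $d_{F^k},d_{G^k}\in\H$. Write $D_{F^k}$ and $D_{G^k}$ for the dual operators of $(F^k,A,d_{F^k})$ and $(G^k,B,d_{G^k})$. The DR iteration is
\begin{equation}\label{eq:DR}
y^{k+1}\in\tfrac12\big(I+R_{\rho D_{F^{k+1}}}\circ R_{\rho D_{G^k}}\big)(y^k),\qquad k\ge0.
\end{equation}
By the definition of the reflections, \eqref{eq:DR} says that there are points $\lambda^k$ with
\begin{equation}\label{eq:run}
\lambda^k\in J_{\rho D_{G^k}}(y^k),\qquad
\mu^k:=y^{k+1}+\lambda^k-y^k\in J_{\rho D_{F^{k+1}}}(2\lambda^k-y^k).
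\end{equation}
The operator form of ADMM is, for $k\ge0$,
\begin{subequations}\label{eq:ADMM}
\begin{align}
x^{k+1}&\in J^A_{\rho^{-1}F^{k+1}}\big(-A^*(Bz^k+\rho^{-1}\lambda^k+d_{F^{k+1}}+d_{G^k})\big),\label{eq:x}\\
z^{k+1}&\in J^B_{\rho^{-1}G^{k+1}}\big(-B^*(Ax^{k+1}+\rho^{-1}\lambda^k+d_{F^{k+1}}+d_{G^{k+1}})\big),\label{eq:z}\\
\lambda^{k+1}&=\lambda^k+\rho\big(Ax^{k+1}+Bz^{k+1}+d_{F^{k+1}}+d_{G^{k+1}}\big).\label{eq:lambda}
\end{align}
\end{subequations}
Table~\ref{tab:gabay} lists the \emph{Gabay identities} that link the two methods. The point $x^0$ occurs in neither recursion and may be chosen freely. At $k=0$, the formula for $y^k$ in the table serves to define $\lambda^{-1}$, as in \cite{ccdl}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
\textbf{ADMM variables} & \textbf{DR variables}\\
\midrule
$\rho Ax^{k+1}\in J_{\rho D_{F^{k+1}}}(r^k)-r^k-\rho d_{F^{k+1}}$
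& $y^k=\lambda^{k-1}+\rho(Ax^k+d_{F^k})$\\
$\rho Bz^k=\lambda^k-y^k-\rho d_{G^k}$
& $r^k=\lambda^k+\rho(Bz^k+d_{G^k})$\\
$\lambda^k\in J_{\rho D_{G^k}}(y^k)$
& $J_{\rho D_{F^{k+1}}}(r^k)\ni\lambda^k+\rho(Ax^{k+1}+Bz^k+d_{F^{k+1}}+d_{G^k})$\\
\bottomrule
\end{tabular}
\caption{The Gabay identities. Here $r^k:=2\lambda^k-y^k$ is the point of $R_{\rho D_{G^k}}(y^k)$ used in step $k$.}
\label{tab:gabay}
\end{table}

Part (i) below is \cite[Theorem~7]{ccdl}, with the corrections explained in section~\ref{sec:indices}.

\begin{theorem}[Gabay duality]\label{thm:gabay}
In the setting above, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every sequence $(y^k)$ obeying \eqref{eq:DR} induces a sequence $(x^k,z^k,\lambda^k)$ that satisfies \eqref{eq:ADMM} and $-B^*\lambda^0\in G^0(z^0)$.
\item Conversely, if $(x^k,z^k,\lambda^k)$ satisfies \eqref{eq:ADMM} and $-B^*\lambda^0\in G^0(z^0)$, then $y^k:=\lambda^k-\rho(Bz^k+d_{G^k})$ obeys \eqref{eq:DR}.
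\end{enumerate}
In both cases the identities of Table~\ref{tab:gabay} hold.
\end{theorem}
\begin{proof}
Fix $y^0$. Let $X$ be the set of all primal sequences $q=(z^0,x^1,z^1,x^2,\dots)$, and let $Y$ be the set of all sequences $(y^0,\lambda^0,y^1,\lambda^1,\dots)$ in $\H$ that start at $y^0$. Write $a^k:=\rho(Ax^k+d_{F^k})$ and $b^k:=\rho(Bz^k+d_{G^k})$. Let $\ell(q)\in Y$ be the sequence of partial sums of $y^0+b^0+a^1+b^1+a^2+\cdots$, that is,
\begin{equation}\label{eq:ell}
\lambda^k=y^k+b^k,\qquad y^{k+1}=\lambda^k+a^{k+1}\qquad(k\ge0).
\end{equation}
With $\mu^k=y^{k+1}+\lambda^k-y^k$ as before, let $S$ send an element of $Y$ to the set of all $q\in X$ with
\begin{equation}\label{eq:S}
-B^*\lambda^k\in G^k(z^k),\qquad -A^*\mu^k\in F^{k+1}(x^{k+1})\qquad(k\ge0).
\end{equation}

\emph{$\Fix(\ell\circ S)$ is DR.} By Definition~\ref{def:dual}, some $q$ satisfies both \eqref{eq:ell} and \eqref{eq:S} exactly when
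\[
\lambda^k\in y^k-\rho D_{G^k}(\lambda^k),\qquad y^{k+1}\in\lambda^k-\rho D_{F^{k+1}}(\mu^k)\qquad(k\ge0).
\]
After $\lambda^k-y^k$ is added to both sides of the second inclusion, this is \eqref{eq:run}.

\emph{$\Fix(S\circ\ell)$ is ADMM.} Under \eqref{eq:ell},
\[
\mu^k=(\lambda^k+b^k)+a^{k+1},\qquad \lambda^{k+1}=(\lambda^k+a^{k+1})+b^{k+1}.
\]
The second formula is \eqref{eq:lambda}, started from $\lambda^0=y^0+b^0$. By \eqref{eq:genres}, with $u$ the respective term in parentheses, the conditions \eqref{eq:S} on $x^{k+1}$ and $z^{k+1}$ are \eqref{eq:x} and \eqref{eq:z}. The only other condition in \eqref{eq:S} is $-B^*\lambda^0\in G^0(z^0)$.

The two inclusions in Lemma~\ref{lem:roll} are now (i) and (ii), where for (ii) we take $y^0=\lambda^0-b^0$. Since $r^k=\lambda^k+b^k$ and $\mu^k=r^k+a^{k+1}$, Table~\ref{tab:gabay} restates \eqref{eq:run} and \eqref{eq:ell}.
\end{proof}

\begin{remark}
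The condition on $(z^0,\lambda^0)$ in (ii) costs at most one iteration. By \eqref{eq:genres}, updates \eqref{eq:z} and \eqref{eq:lambda} force $-B^*\lambda^1\in G^1(z^1)$. Hence every ADMM sequence corresponds to a DR sequence from index $1$ onward.
\end{remark}

\subsection{An example that settles the indices}\label{sec:indices}

The statement in \cite[Theorem~7 and Table~2]{ccdl} differs from ours in three formulas. It has $G^k$ and $d_{G^k}$ in \eqref{eq:z}, $d_{G^k}$ in \eqref{eq:lambda}, and $d_{F^{k+1}}$ in the formula for $y^k$. The two versions agree when the data do not depend on $k$. For varying data, each of the three changes is necessary.

Let all spaces be $\R$, with $A=B=I$, $\rho=1$ and $d_{F^k}=d_{G^k}=k$. Let $F^k$ and $G^k$ have graphs $\{0\}\times\R$ and $\{k\}\times\R$. Then $D_{F^k}\equiv-k$ and $D_{G^k}\equiv-2k$, so \eqref{eq:run} gives
\[
\lambda^k=y^k+2k,\qquad y^{k+1}=\lambda^k+k+1.
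\]
The left column of Table~\ref{tab:gabay}, which is common to both versions, forces $x^{k+1}=0$ and $z^k=k$. For $k\ge1$ we therefore have
\[
z^{k+1}=k+1,\qquad \lambda^{k+1}-\lambda^k=3k+3,\qquad y^k-\lambda^{k-1}=k.
\]
The three formulas as printed in \cite{ccdl} would give $k$, $3k+2$ and $k+1$, respectively.

\section{Conclusion}

The generalized Moreau identity and Gabay duality both come from composing the same two maps in opposite orders. For one multiplier update, the two fixed point sets are the values of the dual resolvent and the generalized resolvent. For a series of updates, they are the runs of DR and ADMM, with the DR iterates and the ADMM multipliers appearing as alternate partial sums of that series.

\end{document}
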